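\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remm}{Remark}
\newtheorem{pb}{Problem}
\newenvironment{proof}{{\it Proof:~}}{\hfill$\square$\par\medskip}
\newenvironment{rem}{\begin{remm}\rm}{\end{remm}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}
\title{\LARGE Least controller order for reaction-diffusion-ODE systems: exact conditions for a collocated sensor, two-sided bounds for any sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when a one-dimensional reaction-diffusion equation, with Dirichlet input and Neumann output, is unstable under every strictly proper linear time-invariant controller of order $n$. For constant coefficients and a collocated sensor, the problem is solved exactly at every order. A stabilizing controller exists if and only if the normalized reaction coefficient is less than $\ell_n^2$, where $\ell_n$ is the first positive zero of the Wronskian of $\sin y,\,y\cos y,\dots,y^{2n}\sin y$. The best decay rate and a controller attaining it follow. The proof rests on an equivalence between fixed-order stabilization and a constrained Poincar\'e inequality, valid for a collocated sensor and any continuous reaction profile. In that setting, as a constant added to the profile grows, the least order is asymptotic to $2.370\ldots$ times the number of unstable modes. For constant coefficients and an arbitrary sensor location, the least order is determined up to absolute constant factors.
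\end{abstract}

\section{Introduction}

A reaction-diffusion equation on a bounded interval has finitely many unstable modes. When these modes can be actuated and measured, the equation can be stabilized by a controller described by an ordinary differential equation (ODE)~\cite{Curtain1982,Sakawa1983}. The controller also interacts with the infinitely many stable modes of the partial differential equation (PDE). The number of states it needs therefore cannot be read from the unstable part alone.

Constructive designs are available through linear matrix inequalities~\cite{Katz2020,Lhachemi2022,Li2026}, small-gain arguments~\cite{Grune2022} and model reduction~\cite{Reduced2026}. They provide orders that are sufficient. When one of them fails at a given order, another controller of that order may still exist. In the opposite direction, the interlacing argument of~\cite{Youla1974} shows that a collocated loop needs at least one state per unstable mode.

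Bajodek, Lhachemi and Valmorbida~\cite{BLV2023} proposed to look for certificates of instability of such loops. They asked for regions of the parameter space where stability fails, and examined the role of the sensor and actuator locations. Their tests apply to a given controller. For design, one wants to eliminate the controller from the question: \emph{which plants are unstable with every controller of order $n$?} We obtain three answers, all for the strictly proper linear time-invariant controllers of~\cite{BLV2023}.
\begin{itemize}
\item For a collocated sensor and any continuous reaction profile, stabilizability at order $n$ is equivalent to a Poincar\'e inequality under $n$ linear constraints of a specific form (Theorem~\ref{thm:poincare}). If a large constant is added to the profile, so that $m$ modes are unstable, the least order is $(2.370\ldots)\,m+\mathcal O(\log m)$ (Theorem~\ref{thm:asym}).
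\item For a collocated sensor and constant coefficients, the instability region is found exactly for every $n$ (Theorem~\ref{thm:exact}, the main result). With diffusion $\nu$, reaction $\lambda$ and length $\theta_i$, every controller of order $n$ fails if and only if
\begin{equation*}
\lambda\theta_i^2/\nu\geq \ell_n^2,
\end{equation*}
where $\ell_n$ is the first positive zero of an explicit trigonometric Wronskian.
\item For constant coefficients and any sensor location, an explicit integer gives the least order up to absolute factors (Theorem~\ref{thm:sensor}). In particular, the order is unbounded near a location where an exponentially growing mode is invisible, even if there is only one such mode.
\end{itemize}

Several ideas come from earlier work. Roots of high multiplicity are known to solve some abscissa minimization problems for polynomials~\cite{Blondel2012}, and are used to stabilize time-delay systems~\cite{Mazanti2021,Balogh2022}. The P\'olya--Szeg\H{o} root count is a standard tool in the latter field, and the link between the present system and neutral delay equations was noted in~\cite{BLV2023}. Indefinite inner products are classical for boundary conditions depending on the eigenvalue~\cite{Russakovskii1975}, and have been used to count unstable eigenvalues~\cite{Burchard2009}. Here they supply an obstruction that applies to all controllers of a given order. A moment inequality then shows that one test function suffices to rule them all out at the threshold.

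Section~\ref{sec:pb} describes the system. Section~\ref{sec:spectral} treats an arbitrary sensor through the characteristic function. Section~\ref{sec:lyap} treats the collocated sensor through an indefinite Lyapunov functional. Section~\ref{sec:ex} gives examples.

\textit{Notation:} Function spaces are complex and taken on $(0,1)$. The product $\langle\cdot,\cdot\rangle$ of $L^2$ is linear in its first argument, and $\|\cdot\|$ is its norm. For an entire function $f$, we set $f^*(s)=\overline{f(\bar s)}$. A polynomial $q$ \emph{divides} $f$ if $f/q$ is entire. A real or complex polynomial is \emph{Hurwitz} if all its roots have negative real part. We write $f\asymp g$ if $f/g$ lies between two positive constants. Roots are counted with multiplicity.

\section{Problem statement}\label{sec:pb}

\subsection{The interconnected system}

Consider
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
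\dot x(t)&=Ax(t)+B\partial_\theta z(t,\theta_o),\\
\partial_t z(t,\theta)&=Lz(t,\theta),\qquad \theta\in(0,1),\\
z(t,0)&=Cx(t),\qquad z(t,1)=0,
\end{aligned}\right.
\end{equation}
where $L=\partial_{\theta\theta}+\lambda+\rho(\theta)$, $\lambda\in\mathbb R$, the profile $\rho$ is real and continuous on $[0,1]$, and $\theta_o\in[0,1]$. A \emph{controller of order $n$} is a triple $(A,B,C)\in\mathbb R^{n\times n}\times\mathbb R^{n\times1}\times\mathbb R^{1\times n}$. The sensor is \emph{collocated} if $\theta_o=0$.

The system of~\cite{BLV2023} has length $\theta_i$ and diffusion $\nu$. Rescaling space and time turns it into~\eqref{eq:sys} with $\rho=0$, with $\lambda\theta_i^2/\nu$ in place of $\lambda$ and $\theta_o/\theta_i$ in place of $\theta_o$. The controller order is unchanged.

On $\mathcal H=\mathbb C^n\times L^2$, the generator is
\begin{equation*}
\A(x,z)=(Ax+Bz'(\theta_o),\,Lz),
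\end{equation*}
with domain $\mathcal D=\{(x,z)\in\mathbb C^n\times H^2: z(0)=Cx,\ z(1)=0\}$. Let $\phi(\cdot,s)$ solve $L\phi=s\phi$ with $\phi(1,s)=0$ and $\partial_\theta\phi(1,s)=-1$. Define
\begin{equation*}
\begin{aligned}
D(s)&=\phi(0,s), & N(s)&=-\partial_\theta\phi(\theta_o,s),\\
a(s)&=\det(sI-A), & b(s)&=C\,\mathrm{adj}(sI-A)B,
\end{aligned}
\end{equation*}
and the entire characteristic function
\begin{equation}\label{eq:Delta}
\Delta=aD+bN .
\end{equation}
Using a companion form, any real monic $a$ of degree $n$ and any real $b$ of degree less than $n$ can be obtained.

\begin{lem}\label{lem:gen}
The operator $\A$ has compact resolvent and generates an analytic semigroup. Its eigenvalues are the roots of $\Delta$. System~\eqref{eq:sys} is globally asymptotically stable if and only if all these roots have negative real part, and it is then exponentially stable.
\end{lem}
\begin{proof}
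In the variables $x$ and $w=z-(1-\theta)Cx$, the generator is $\mathrm{diag}(0,\partial_{\theta\theta})$ with Dirichlet conditions, plus a term bounded by a multiple of $|x|+\|w\|+|w'(\theta_o)|$. This term has relative bound zero, which gives the first claim~\cite[Sec.~3.2]{Pazy1983}. An eigenvector has the form $(x,\gamma\phi(\cdot,s))$, with $(sI-A)x+\gamma N(s)B=0$ and $\gamma D(s)-Cx=0$. The determinant of this linear system is $\Delta(s)$. Finally, each right half-plane contains finitely many eigenvalues, and the growth bound of an analytic semigroup equals its spectral abscissa.
\end{proof}

We call~\eqref{eq:sys} \emph{stable} in this case, and \emph{unstable} otherwise.

\begin{rem}\label{rem:shift}
Replacing $(A,\lambda)$ by $(A+\gamma I,\lambda+\gamma)$, with $\gamma\in\mathbb R$, translates the spectrum by $\gamma$.
\end{rem}

\subsection{Modal decomposition}

For $w\in L^2$, define the entire function
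\begin{equation*}
\hat w(s)=\int_0^1w(\theta)\phi(\theta,s)\,\mathrm d\theta .
\end{equation*}
On $H_0^1$, define
\begin{equation*}
\Q(w,v)=\langle(\lambda+\rho)w,v\rangle-\langle w',v'\rangle,\qquad \Q(w)=\Q(w,w).
\end{equation*}
We use the following classical Sturm--Liouville facts~\cite[Ch.~1]{Freiling2001}. We write $s=\lambda-\xi^2$. All constants in (S1)--(S4) depend on $\rho$ only.
\begin{itemize}
\item[(S1)] The roots $p_1>p_2>\cdots$ of $D$ are real and simple, and $p_k=\lambda-k^2\pi^2+\mathcal O(1)$. The weights $\mu_k=\|\phi(\cdot,p_k)\|^{-2}$ satisfy $\mu_k\asymp k^2$. If $\theta_o=0$, then $\mu_kN(p_k)=-1/D'(p_k)$.
\item[(S2)] One has $|\xi D(s)|+|N(s)|\leq Ke^{|\im\xi|}$. On the circles $|\xi|=(j+\frac12)\pi$, for large integers $j$, one has $|\xi D(s)|\geq e^{|\im\xi|}/K$.
\item[(S3)] The map $w\mapsto\xi\hat w(\lambda-\xi^2)$ is a bijection from $L^2$ onto the odd entire functions of exponential type at most one that are square integrable on $\mathbb R$. Moreover, $|\xi\hat w(s)|\leq K\|w\|e^{|\im\xi|}$.
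\item[(S4)] One has $\|w\|^2=\sum_k\mu_k|\hat w(p_k)|^2$. The function $w$ is in $H_0^1$ if and only if $\sum_kk^2\mu_k|\hat w(p_k)|^2<\infty$, and then $\Q(w)=\sum_k\mu_kp_k|\hat w(p_k)|^2$.
\end{itemize}
Fact (S3) is the Paley--Wiener theorem combined with the Volterra transformation operator that maps $\sin(\xi(1-\theta))/\xi$ to $\phi$.

\begin{rem}\label{rem:PW}
Let $f$ be entire, and let $f(\lambda-\xi^2)$ have exponential type at most one in $\xi$. If it is $\mathcal O(|\xi|^{-2})$ on $\mathbb R$, then $f=\hat w$ for some $w\in L^2$, by (S3). If it is $\mathcal O(|\xi|^{-3})$, then $w\in H_0^1$, by (S1) and (S4).
\end{rem}

\begin{lem}\label{lem:div}
Let $w\in L^2$ and $\zeta\in\mathbb C$. Let $v$ solve $(L-\zeta)v=w$ with $v(0)=v'(0)=0$. Then
\begin{equation}\label{eq:green}
\hat w(s)=(s-\zeta)\hat v(s)+v(1).
\end{equation}
If $\hat w(\zeta)=0$, then $v\in H^2\cap H_0^1$ and $\hat v=\hat w/(s-\zeta)$.
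\end{lem}
\begin{proof}
Two integrations by parts give~\eqref{eq:green}. Taking $s=\zeta$ gives $v(1)=\hat w(\zeta)$.
\end{proof}

\subsection{The fixed-order problem}

\begin{defn}
The \emph{least order} $\nmin$ is the smallest $n\geq0$ for which some controller of order $n$ makes~\eqref{eq:sys} stable. It is infinite if there is no such $n$.
\end{defn}

A decoupled stable state can always be added to a controller. Hence stabilization at order $n$ is possible exactly when $n\geq\nmin$.

\begin{pb}\label{pb}
Given $n$, find the plants for which~\eqref{eq:sys} is unstable for all $(A,B,C)$ of order $n$. Equivalently, find $\nmin$.
\end{pb}

\section{Spectral analysis}\label{sec:spectral}

In this section $\rho=0$ and $\theta_o$ is arbitrary. With $\sigma^2=s-\lambda$,
\begin{equation*}
D=\frac{\sinh\sigma}{\sigma},\quad N=\cosh((1-\theta_o)\sigma),\quad p_k=\lambda-k^2\pi^2 .
\end{equation*}
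We assume $\lambda\geq\pi^2$, since otherwise $\nmin=0$. There are $m=\lfloor\sqrt\lambda/\pi\rfloor$ modes with $p_k\geq0$. The visibility of mode $k$ at the sensor is
\begin{equation*}
\varepsilon_k=|N(p_k)|=|\cos(k\pi\theta_o)|.
\end{equation*}
If $\varepsilon_k=0$ for some $k\leq m$, then $\Delta(p_k)=0$ for every controller and $\nmin=\infty$.

\subsection{Counting the roots}

We recall a result of P\'olya and Szeg\H{o}~\cite[Part~III, Problem~206.2]{Polya1972}. Let $F(\sigma)=\sum_{j=1}^lP_j(\sigma)e^{\omega_j\sigma}$, with real $\omega_1<\dots<\omega_l$ and nonzero polynomials $P_j$. The number of roots of $F$ in $|\im\sigma|\leq T$ differs from $(\omega_l-\omega_1)T/\pi$ by at most $\sum_j(1+\deg P_j)-1$.

\begin{lem}\label{lem:count}
Suppose that a controller of order $n$ makes~\eqref{eq:sys} stable. Then $\sqrt\lambda\leq5\pi n$. Moreover, for $0<p\leq\lambda$ and $|s-p|\leq R$,
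\begin{equation}\label{eq:growth}
|\Delta(s)|\leq|\Delta(p)|\,(1+R/p)^{9n}e^{\sqrt R}.
\end{equation}
\end{lem}
\begin{proof}
Here $n\geq1$. The function $F(\sigma)=\sigma\Delta(\lambda+\sigma^2)$ has extreme exponents $\pm1$, and $\sum_j(1+\deg P_j)\leq8n+2$. Let $Z(T)$ be the number of roots of $\Delta$ with $|\im\sqrt{s-\lambda}|\leq T$. Then $F$ has $2Z(T)+1$ roots in the strip, so
\begin{equation*}
T/\pi-4n-1\leq Z(T)\leq T/\pi+4n .
\end{equation*}
A root counted by $Z(\sqrt\lambda)$ has $\re s\geq0$. Stability gives $Z(\sqrt\lambda)=0$, and thus $\sqrt\lambda/\pi\leq4n+1\leq5n$.

Let $Z_p(t)$ count the roots $s_j$ of $\Delta$ with $|s_j-p|\leq t$. It vanishes for $t\leq p$, and $Z_p(t)\leq Z(\sqrt{t+\lambda})\leq9n+\sqrt t/\pi$. Since $\Delta$ has order at most $1/2$, Hadamard's factorization gives
\begin{equation*}
\begin{aligned}
\log\left|\frac{\Delta(s)}{\Delta(p)}\right|&\leq\sum_j\log\Big(1+\frac{R}{|s_j-p|}\Big)=\int_p^\infty\frac{R\,Z_p(t)}{t(t+R)}\,\mathrm dt\\
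&\leq9n\log(1+R/p)+\sqrt R,
\end{aligned}
\end{equation*}
which is~\eqref{eq:growth}.
\end{proof}

\subsection{Spectral condition for any sensor location}

\begin{thm}\label{thm:sensor}
Let $\rho=0$, $\lambda\geq\pi^2$, and $\varepsilon_k\neq0$ for all $k\leq m$. Let $n_*$ be the least integer $M\geq\sqrt\lambda$ such that
\begin{equation}\label{eq:nstar}
(p_k/M^2)^M\leq\varepsilon_k,\qquad k=1,\dots,m.
\end{equation}
Then
\begin{equation*}
n_*/80\leq\nmin\leq2n_*-1 .
\end{equation*}
\end{thm}
\begin{proof}
\emph{Lower bound.} Take a stabilizing controller of order $n$. By Lemma~\ref{lem:count}, $80n\geq\sqrt\lambda$ and $m\leq5n$. We check~\eqref{eq:nstar} for $M=80n$. Fix $k\leq m$ with $p_k>0$, the case $p_k=0$ being trivial.

If $|\cos y|<1/2$, then $|\cos2y|>1/2$. So for each odd $i\leq2n-1$ we can choose $j\in\{i,2i\}$ with $\varepsilon_j\geq1/2$. This gives $n$ distinct indices $j_1<\dots<j_n\leq4n$. At these indices, $|b(p_j)|\leq2|\Delta(p_j)|$ by~\eqref{eq:Delta}.

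Since $\deg b<n$, we recover $b(p_k)$ by Lagrange interpolation at the points $p_{j_l}$. The moduli of the interpolation coefficients sum to
\begin{equation*}
\begin{aligned}
\sum_{l=1}^n\prod_{i\neq l}\frac{|k^2-j_i^2|}{|j_l^2-j_i^2|}
&\leq\sum_{l=1}^n\frac{(25n^2)^{n-1}}{(l-1)!\,(n-l)!\,(n-1)!}\\
&=\frac{(50n^2)^{n-1}}{((n-1)!)^2}\leq(50e^2)^{n-1}.
\end{aligned}
\end{equation*}
Set $R=256n^2$. Then $p_k\leq R$ and $|p_{j_l}-p_k|\leq R$. By~\eqref{eq:growth},
\begin{equation*}
\frac1{\varepsilon_k}=\frac{|b(p_k)|}{|\Delta(p_k)|}
\leq(50e^{18})^n\Big(\frac{2R}{p_k}\Big)^{9n}
\leq\Big(\frac{24R}{p_k}\Big)^{9n},
\end{equation*}
because $50e^{18}<12^9$. As $p_k\leq24R\leq(80n)^2$, this implies~\eqref{eq:nstar} for $M=80n$.

\emph{Upper bound.} We follow the usual scheme of truncation and small gain, with a polynomial correction for the neglected modes. Put $M=n_*$ and fix $0<\delta<|p_{m+1}|$. The residue $r_k$ of $N/D$ at $p_k$ satisfies $|r_k|=2k^2\pi^2\varepsilon_k$.

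Apply the residue theorem to $N(z)/[D(z)(z-s)(z+\delta)^M]$ on the circles of (S2), where $N/D=\mathcal O(|z|^{1/2})$. We obtain
\begin{equation*}
\frac{N(s)}{D(s)}=T(s)+\sum_{j\geq1}\frac{r_j}{s-p_j}\Big(\frac{s+\delta}{p_j+\delta}\Big)^M,
\end{equation*}
with $T$ a real polynomial of degree less than $M$. Write $N/D=G+E$, where $E$ is the sum of the terms with $j>M$. Then $G$ is rational and $\mathcal O(|s|^{M-1})$ at infinity. Define
\begin{equation*}
\begin{gathered}
\Pi_u=\prod_{k\leq m}(s-p_k),\qquad\Pi_s=\prod_{m<k\leq M}(s-p_k),\\
\Lambda=(s+\delta)^M(s+\lambda)^{2m-1},\\
Y=\sum_{k\leq m}y_k\frac{\Pi_u}{s-p_k},\qquad y_k=\frac{\Lambda(p_k)}{r_k\Pi_u'(p_k)^2},
\end{gathered}
\end{equation*}
and choose
\begin{equation*}
a=\Pi_s\,(\Lambda/\Pi_u-YG),\qquad b=\Pi_sY .
\end{equation*}
The residues of $\Lambda/\Pi_u-YG$ at $p_1,\dots,p_m$ vanish by the choice of $y_k$. Its other poles are cancelled by $\Pi_s$. Hence $a$ is a real monic polynomial of degree $2M-1$, and $\deg b\leq M-1$. The characteristic function is
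\begin{equation*}
\Delta=\frac{D}{\Pi_u}\,\Pi_s\Lambda\,\Big(1+\frac{\Pi_uYE}{\Lambda}\Big).
\end{equation*}
Only the last factor can vanish in $\re s\geq0$. In that half-plane, $|s-p_k|\leq|s+\lambda|$ for $k\leq m$, and $|s-p_j|\geq|p_j|$ for $j>M$. Therefore
\begin{equation}\label{eq:gain}
\Big|\frac{\Pi_uYE}{\Lambda}\Big|\leq\Big(\sum_{k\leq m}|y_k|\Big)\sum_{j>M}\frac{|r_j|}{|p_j|\,|p_j+\delta|^M}.
\end{equation}
Appendix~\ref{app:gain} shows that the right-hand side is less than one for small $\delta$. The closed loop is then stable.
\end{proof}

\begin{cor}\label{cor:sensor}
Let $\rho=0$.
\begin{itemize}
\item[(i)] Fix $\theta_o$. Then $\nmin\asymp\sqrt\lambda$ as $\lambda\to\infty$ if and only if $\inf_k\varepsilon_k^{1/k}>0$. This holds for almost every $\theta_o$.
\item[(ii)] Fix $\lambda$. Let $\bar\theta\in(0,1)$ satisfy $\cos(k\pi\bar\theta)=0$ for some $k$ with $p_k>0$. As $h=|\theta_o-\bar\theta|\to0^+$,
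\begin{equation*}
\nmin\asymp\frac{\log(1/h)}{\log\log(1/h)}.
\end{equation*}
\end{itemize}
\end{cor}
\begin{proof}
(i) If $\varepsilon_k\geq e^{-Kk}$ for all $k$, with $K\geq2$, then $M=\lceil K\sqrt\lambda\rceil$ satisfies~\eqref{eq:nstar}. Conversely, suppose that $\nmin=\mathcal O(\sqrt\lambda)$. Then no $\varepsilon_k$ vanishes, and $n_*\leq K\sqrt\lambda$ for some $K$ and all large $\lambda$. Taking $\lambda=2k^2\pi^2$ in~\eqref{eq:nstar} gives $\varepsilon_k\geq(2K^2)^{-\sqrt2\pi Kk}$ for large $k$. The last claim follows from the Borel--Cantelli lemma, since $\{\theta_o:\varepsilon_k<k^{-2}\}$ has measure $\mathcal O(k^{-2})$.

(ii) We have $\varepsilon_k\asymp h$, and every $\varepsilon_j$ with $j\leq m$ is bounded below by a multiple of $h$. Taking logarithms in~\eqref{eq:nstar} gives $2n_*\log n_*\sim\log(1/h)$.
\end{proof}

\begin{rem}
The arithmetic of the sensor location also governs the observability time of the heat equation~\cite{Dolecki1973}. There, the logarithm of the visibility is compared with $k^2$. For the controller order, it is compared with $k$.
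\end{rem}

\section{Lyapunov analysis}\label{sec:lyap}

In this section $\theta_o=0$ and $n\geq1$. We use a functional of the form $x^*Jx+\|z\|^2$, where the matrix $J$ may be indefinite.

\subsection{A necessary and sufficient condition}

We need Pontryagin's theorem~\cite[Ch.~IX]{Bognar1974} in the following form. Let $J$ be an invertible Hermitian matrix with $n_-$ negative eigenvalues, and equip $\mathcal H$ with
\begin{equation}\label{eq:indef}
[(x_1,z_1),(x_2,z_2)]=x_2^*Jx_1+\langle z_1,z_2\rangle .
\end{equation}
Every bounded operator that is symmetric for~\eqref{eq:indef} has an invariant subspace of dimension $n_-$ on which $[u,u]\leq0$. No subspace with this sign property has larger dimension.

\begin{thm}\label{thm:poincare}
Let $\theta_o=0$, $n\geq1$, and let $\rho$ be continuous. The following statements are equivalent.
\begin{itemize}
\item[(i)] Some controller of order $n$ makes~\eqref{eq:sys} stable.
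\item[(ii)] There is a monic complex Hurwitz polynomial $q$ of degree $n$ such that $\Q(w)<0$ for every nonzero $w\in H_0^1$ for which $q$ divides $\hat w$.
\end{itemize}
If (ii) holds, there is a controller of order $n$ for which $qq^*$ divides $\Delta$. Every root of $\Delta/(qq^*)$ then equals $\Q(w)/\|w\|^2$ for some $w$ as in (ii).
\end{thm}
\begin{proof}
\emph{(i) implies (ii).} Removing a common factor of $a$ and $b$ preserves stability, by~\eqref{eq:Delta}. We may thus work with a minimal realization, of order at most $n$.

The triples $(A,B,C)$ and $(A^\top,C^\top,B^\top)$ are minimal realizations of the same function. So there is a unique invertible real $J$ with
\begin{equation*}
JA=A^\top J,\qquad JB=C^\top,\qquad B^\top J=C .
\end{equation*}
The transpose $J^\top$ satisfies the same equations, so $J=J^\top$. This is the classical symmetry of reciprocal systems~\cite{Willems1972}. For $u_j=(x_j,z_j)\in\mathcal D$, an integration by parts gives
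\begin{equation}\label{eq:sym}
[\A u_1,u_2]=x_2^*JAx_1+\langle(\lambda+\rho)z_1,z_2\rangle-\langle z_1',z_2'\rangle.
\end{equation}
Indeed, the boundary term $-z_1'(0)\overline{z_2(0)}$ cancels $x_2^*JBz_1'(0)$. Hence $\A$ is symmetric for~\eqref{eq:indef}.

Apply Pontryagin's theorem to the bounded operator $\A^{-1}$. We get a nonpositive subspace $\mathcal N\subset\mathcal D$ of dimension $n_-\leq n$, with $\A\mathcal N=\mathcal N$. The characteristic polynomial $q_0$ of $\A|_{\mathcal N}$ is Hurwitz. Put $q=q_0^*\,(s+1)^{n-n_-}$.

For $y\in\mathcal N$, we have $[q(\A)v,y]=[v,q^*(\A)y]=0$. So the range of $q(\A)$ is orthogonal to $\mathcal N$. If a vector $u$ in this range had $[u,u]<0$, then $\mathcal N+\mathbb Cu$ would be nonpositive and of dimension $n_-+1$. Therefore
\begin{equation}\label{eq:pos}
[u,u]\geq0\quad\text{for all }u\in\mathrm{ran}\,q(\A).
\end{equation}

Let $w\in H^2\cap H_0^1$ be such that $q$ divides $\hat w$. For a root $\zeta$ of $q$, the function $v$ of Lemma~\ref{lem:div} satisfies $(0,v)\in\mathcal D$ and $(\A-\zeta)(0,v)=(0,w)$. Repeating this for each root of $q$ shows that $(0,w)\in\mathrm{ran}\,q(\A)$.

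Choose $\delta>0$ such that $\A+\delta$ is still exponentially stable. Set
\begin{equation*}
u(t)=e^{t(\A+\delta)}(0,w),\qquad\mathcal V(t)=[u(t),u(t)].
\end{equation*}
For $t>0$, analyticity of the semigroup gives $\dot u(t)\in\mathrm{ran}\,q(\A)$. By symmetry and~\eqref{eq:pos}, $\ddot{\mathcal V}=4[\dot u,\dot u]\geq0$. A convex function that tends to zero at infinity is nonincreasing. Since $(0,w)\in\mathcal D$, we obtain from~\eqref{eq:sym}
\begin{equation*}
0\geq\tfrac12\dot{\mathcal V}(0)=\Q(w)+\delta\|w\|^2 .
\end{equation*}
Divisibility by $q$ defines a closed subspace of $H_0^1$ of finite codimension, so its $H^2$ elements are dense in it. The inequality extends to this subspace, and (ii) follows.

\emph{(ii) implies (i).} The real pairs $(a,b)$ with $\deg a\leq n$ and $\deg b<n$ form a space of dimension $2n+1$. Divisibility of $\Delta=aD+bN$ by the real polynomial $qq^*$ imposes $2n$ real linear conditions. Take a nonzero solution and put $g=\Delta/(qq^*)$. We have $g\not\equiv0$. Otherwise $b$ would vanish at every $p_k$, which forces $a=b=0$.

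Let $h$ be entire, with $bh^*/D=o(1/|s|)$ on the circles of (S2). By (S1) and the residue theorem,
\begin{equation}\label{eq:orth}
\sum_k\mu_k\Delta(p_k)\overline{h(p_k)}=-\sum_k\frac{b(p_k)h^*(p_k)}{D'(p_k)}=0 .
\end{equation}

Suppose first that $\deg a<n$. Then $\Delta=\mathcal O(|\xi|^{2n-2}e^{|\im\xi|})$. By Remark~\ref{rem:PW}, $qg=\hat w$ for a nonzero $w\in L^2$. On the circles, $bg^*/D=\mathcal O(|\xi|^{-3})$. So~\eqref{eq:orth} applies to $h=g$, and reads $\|w\|^2=0$. This is a contradiction. We may therefore normalize $a$ to be monic of degree $n$, and $(a,b)$ defines a controller.

Now $\Delta=\mathcal O(|\xi|^{2n-1}e^{|\im\xi|})$. Let $g(\zeta)=0$ and $h=g/(s-\zeta)$. By Remark~\ref{rem:PW}, $qh=\hat w$ for a nonzero $w\in H_0^1$. On the circles, $bh^*/D=\mathcal O(|\xi|^{-4})$. So~\eqref{eq:orth} gives
\begin{equation*}
0=\sum_k\mu_k(p_k-\zeta)|\hat w(p_k)|^2=\Q(w)-\zeta\|w\|^2 .
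\end{equation*}
Thus $\zeta=\Q(w)/\|w\|^2<0$. The remaining roots of $\Delta$ are those of the Hurwitz polynomial $qq^*$.
\end{proof}

\begin{rem}
If $q$ has distinct roots $\zeta_j$, the constraints in (ii) read $\int_0^1w\,\phi(\cdot,\zeta_j)\,\mathrm d\theta=0$. With arbitrary linear constraints, Courant's principle says that one per unstable mode makes $\Q$ negative. The extra controller states are needed because the constraints must come from frequencies $\zeta_j$ in the left half-plane.
\end{rem}

\subsection{Exact threshold}

We now take $\rho=0$ and find the best $q$. Let $f_j(y)=y^j\sin y$ for even $j$, and $f_j(y)=y^j\cos y$ for odd $j$. Define the Wronskian
\begin{equation}\label{eq:W}
W_n(y)=\det\big[f_j^{(i)}(y)\big]_{i,j=0}^{2n}.
\end{equation}
Let $\mathcal K_\lambda$ be the space of $w\in H_0^1$ such that $s^n$ divides $\hat w$. A \emph{null vector} is a nonzero $w\in\mathcal K_\lambda$ with $\Q(w,v)=0$ for all $v\in\mathcal K_\lambda$.

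\begin{lem}\label{lem:wronsk}
The function $W_n$ has a smallest positive zero $\ell_n$. For $\lambda=\ell_n^2$, the form $\Q$ is negative semidefinite on $\mathcal K_\lambda$ and has a real null vector.
\end{lem}
\begin{proof}
Let $\lambda>0$. Expand $\phi(\cdot,s)=\sum_js^ju_j$ and put $U_j=\mathrm{span}(u_0,\dots,u_j)$. We have $Lu_0=0$, $Lu_j=u_{j-1}$ and $u_j(1)=0$. So the $u_j$ are linearly independent, and
\begin{equation}\label{eq:chain}
Lv\in U_j\ \text{ and }\ v(1)=0\quad\Longrightarrow\quad v\in U_{j+1}.
\end{equation}
The space $\mathcal K_\lambda$ consists of the $w\in H_0^1$ orthogonal to $U_{n-1}$ in $L^2$.

The elements of $U_{2n}$ are odd in $1-\theta$ and are annihilated by $L^{2n+1}$. By a dimension count, the functions $f_j(\sqrt\lambda(1-\theta))$, $0\leq j\leq2n$, form a basis of $U_{2n}$. Thus $W_n(\sqrt\lambda)=0$ if and only if there exists
\begin{equation}\label{eq:clamped}
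v\in U_{2n}\setminus\{0\},\qquad v(0)=\dots=v^{(2n)}(0)=0 .
\end{equation}

We claim that~\eqref{eq:clamped} is equivalent to the existence of a null vector. A nonzero $w\in\mathcal K_\lambda$ is a null vector exactly when $Lw\in U_{n-1}$. Given such a $w$, apply Lemma~\ref{lem:div} $n$ times with $\zeta=0$, and use~\eqref{eq:chain}. This gives $w=L^nv$ with $v$ as in~\eqref{eq:clamped}. Conversely, given~\eqref{eq:clamped}, put $w=L^nv$. It is nonzero by uniqueness for the Cauchy problem. It lies in $\mathcal K_\lambda$ by~\eqref{eq:green}, and $Lw\in U_{n-1}$. This proves the claim.

Let $\Gamma(\lambda)=\max\{\Q(w):w\in\mathcal K_\lambda,\ \|w\|=1\}$. The maximum is attained, at a real function, since $H_0^1$ embeds compactly in $L^2$. It is continuous in $\lambda$, since the $n$ constraints are independent and vary continuously. It is negative for $\lambda<\pi^2$. It is positive for $\lambda>(n+1)^2\pi^2$, because $\mathcal K_\lambda$ contains a nonzero combination of the first $n+1$ modes.

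At the first zero of $\Gamma$, the form is semidefinite and a maximizer is a null vector. Before that zero, the form is definite and has no null vector. The first zero of $\Gamma$ is therefore $\ell_n^2$.
\end{proof}

The next lemma shows that no other choice of $q$ can pass this threshold.

\begin{lem}\label{lem:moments}
Let $\lambda=\ell_n^2$, let $w$ be a real null vector, and write $\hat w=s^ng$. The moments
\begin{equation*}
M_j=\frac1\pi\int_{-\infty}^\lambda s^jg(s)^2\sqrt{\lambda-s}\,\mathrm ds
\end{equation*}
satisfy $M_{2n+1}=0$ and $M_j>0$ for $1\leq j\leq2n$.
\end{lem}
\begin{proof}
Since $\phi=\sin(\xi(1-\theta))/\xi$, Plancherel's theorem gives, for every $v\in H_0^1$,
\begin{equation}\label{eq:planch}
\Q(v)=\frac1\pi\int_{-\infty}^\lambda s\,|\hat v(s)|^2\sqrt{\lambda-s}\,\mathrm ds,
\end{equation}
with absolute convergence. So the moments exist and $M_{2n+1}=\Q(w)=0$. The even moments are positive. We treat the odd ones in three steps.

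\emph{Step 1: the roots of $g$ are real and negative.} Let $g(\zeta)=0$. Lemma~\ref{lem:div} gives $w=(L-\zeta)v$ with $v\in\mathcal K_\lambda\cap H^2$ and $v'(0)=0$. Then
\begin{equation*}
0=\Q(w,v)=\langle w,Lv\rangle=\|Lv\|^2-\zeta\,\Q(v).
\end{equation*}
Here $Lv\neq0$, because $v\neq0$ has zero Cauchy data. Also $\Q(v)\leq0$. Hence $\zeta<0$. As $g$ has order at most $1/2$,
\begin{equation*}
g(s)=g(0)\prod_i(1+s/\tau_i),\qquad\tau_i>0 .
\end{equation*}

\emph{Step 2: one change of sign.} Let $\beta(s)=g(s)^2\sqrt{\lambda-s}$ for $s<\lambda$, and $\beta(s)=0$ otherwise. Put $d(t)=\beta(t)-\beta(-t)$ for $t>0$. For $t\geq\lambda$ we have $d(t)\leq0$, strictly almost everywhere.

Set $\psi(y)=\log|(1+y)/(1-y)|\in(0,\infty]$ for $y>0$. For $0<t<\lambda$,
\begin{equation*}
\log\frac{\beta(t)}{\beta(-t)}=2\sum_i\psi(t/\tau_i)-\frac12\psi(t/\lambda).
\end{equation*}
So $d(t)$ has the sign of $F(t)-1/4$, where
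\begin{equation*}
F(t)=\sum_i\frac{\psi(t/\tau_i)}{\psi(t/\lambda)} .
\end{equation*}
Let $\tau_*$ be the largest $\tau_i\leq\lambda$, or zero if there is none. For $t\leq\tau_*$, the term corresponding to $\tau_*$ is at least one, so $d(t)>0$.

On $(\tau_*,\lambda)$, every term of $F$ decreases. If $\tau_i\leq\tau_*$, its numerator decreases and its denominator increases. If $\tau_i>\lambda$, both vanish at $t=0$, and the ratio of their derivatives is
\begin{equation*}
\frac{\tau_i(\lambda^2-t^2)}{\lambda(\tau_i^2-t^2)} .
\end{equation*}
This ratio decreases on $(0,\lambda)$, so the term decreases by the monotone form of l'H\^opital's rule.

Hence there is $t_0\in[0,\lambda]$ with $d\geq0$ on $(0,t_0)$ and $d\leq0$ on $(t_0,\infty)$.

\emph{Step 3: comparison of moments.} For odd $j$, we have $\pi M_j=\int_0^\infty t^jd(t)\,\mathrm dt$. Since $M_{2n+1}=0$, we must have $t_0>0$. For odd $j<2n+1$, subtracting a multiple of $M_{2n+1}$ gives
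\begin{equation*}
\pi M_j=\int_0^\infty t^j\Big(1-(t/t_0)^{2n+1-j}\Big)d(t)\,\mathrm dt .
\end{equation*}
The integrand is nonnegative, and positive for almost every $t>\lambda$.
\end{proof}

We can now solve Problem~\ref{pb} for this plant.

\begin{thm}\label{thm:exact}
Let $\theta_o=0$, $\rho=0$ and $n\geq1$. Let $\ell_n$ be the first positive zero of~\eqref{eq:W}. For every $\lambda\in\mathbb R$,
\begin{equation}\label{eq:abscissa}
\min_{(A,B,C)}\ \max_{\Delta(s)=0}\re s=\lambda-\ell_n^2,
\end{equation}
where the minimum is over all controllers of order $n$. It is attained by a controller whose closed-loop roots are all real. In particular, system~\eqref{eq:sys} is unstable for every controller of order $n$ if and only if $\lambda\geq\ell_n^2$.
\end{thm}
\begin{proof}
By Remark~\ref{rem:shift}, each inequality in~\eqref{eq:abscissa} needs to be proved for only one value of $\lambda$.

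Take $\lambda=\ell_n^2$, and suppose that a stabilizing controller exists. Let $q$ be given by Theorem~\ref{thm:poincare}, and $g$ by Lemma~\ref{lem:moments}. By Lemma~\ref{lem:div}, each of $g,sg,\dots,s^ng$ is the transform of an element of $H_0^1$. So $qg=\hat v$ for a nonzero $v\in H_0^1$.

The polynomial $qq^*=\sum_{j=0}^{2n}c_js^j$ is real, monic and Hurwitz, so all $c_j$ are positive. By~\eqref{eq:planch} and Lemma~\ref{lem:moments},
\begin{equation*}
\Q(v)=\sum_{j=0}^{2n}c_jM_{j+1}>0 .
\end{equation*}
This contradicts Theorem~\ref{thm:poincare}(ii). Every controller therefore leaves a root with $\re s\geq0=\lambda-\ell_n^2$.

Now take $\lambda=\ell_n^2-1$ and $q=(s+1)^n$. Since $\phi$ depends only on $s-\lambda$, the polynomial $q$ divides $\hat w$ exactly when $w\in\mathcal K_{\ell_n^2}$. For such $w$, Lemma~\ref{lem:wronsk} gives $\Q(w)\leq-\|w\|^2$. Theorem~\ref{thm:poincare} provides a controller whose closed-loop roots are real and at most $-1=\lambda-\ell_n^2$.
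\end{proof}

\begin{rem}\label{rem:pade}
An optimal controller is found by solving the $2n$ linear equations
\begin{equation*}
\Delta^{(j)}(\lambda-\ell_n^2)=0,\qquad j=0,\dots,2n-1,
\end{equation*}
for the coefficients of $a$ and $b$. This is a Pad\'e approximation problem for the plant. Wronskians of the type~\eqref{eq:W} are known from confluent Darboux transformations~\cite{Matveev1992}.
\end{rem}

\subsection{Large reaction coefficient}

For $y>0$, define
\begin{equation}\label{eq:eta}
\eta(y)=\sqrt{1+y^2}+\log\frac{y}{1+\sqrt{1+y^2}} .
\end{equation}
We have $\eta'(y)=\sqrt{1+y^2}/y>1$. The unique zero of $\eta$ is the Laplace limit $\kappa=0.66274\ldots$

\begin{thm}\label{thm:asym}
Let $\theta_o=0$, and fix a continuous profile $\rho$. As $\lambda\to\infty$,
\begin{equation*}
\nmin=\frac{\sqrt\lambda}{2\kappa}+\mathcal O(\log\lambda)=\frac{\pi}{2\kappa}\,m+\mathcal O(\log m),
\end{equation*}
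where $m$ is the number of modes with $p_k\geq0$, and $\pi/(2\kappa)=2.370\ldots$ Consequently, $\ell_n=2\kappa n+\mathcal O(\log n)$.
\end{thm}
\begin{proof}
The first equality is proved in Appendix~\ref{app:asym}. The second follows from $m=\sqrt\lambda/\pi+\mathcal O(1)$. For $\rho=0$, Theorem~\ref{thm:exact} gives $\nmin>n$ at $\lambda=\ell_n^2$ and $\nmin\leq n$ at $\lambda=\ell_n^2-1$. This yields the last claim.
\end{proof}

\begin{rem}
The number $2\kappa$ is also the critical parameter for polynomials orthogonal with respect to an oscillatory weight~\cite{Deano2014}.
\end{rem}

\section{Examples}\label{sec:ex}

In this section $\rho=0$. Decimal values are numerical evaluations, and no proof depends on them.

\subsection{Collocated controllers of low order}

For $n=1$,
\begin{equation*}
\tfrac12W_1(y)=y\sin y+\sin^2y\cos y-2y^2\cos y,
\end{equation*}
and $\ell_1\simeq4.602$. A scalar controller can stabilize the plant exactly when $\lambda<\ell_1^2\simeq21.17$. Remark~\ref{rem:pade} gives the optimal values $A\simeq\lambda-22.21$ and $BC\simeq-2.024$.

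For $n=2$, one finds $\ell_2\simeq6.02$, which is less than $2\pi$. The plant has exactly one unstable mode for $\pi^2\leq\lambda<4\pi^2$. Within this range, the least order is as follows.
\begin{center}
\begin{tabular}{c|c}
Range of $\lambda$ & $\nmin$\\\hline
$[\pi^2,\ell_1^2)\simeq[9.9,\,21.2)$ & $1$\\
$[\ell_1^2,\ell_2^2)\simeq[21.2,\,36.3)$ & $2$\\
$[\ell_2^2,4\pi^2)\simeq[36.3,\,39.5)$ & at least $3$
\end{tabular}
\end{center}

\subsection{A sensor near the midpoint}

The second example of~\cite{BLV2023} moves the sensor over $(1/2,1)$ with a controller of order two. Take $\pi^2<\lambda<4\pi^2$. The only unstable mode has visibility $|\cos(\pi\theta_o)|$, so Theorem~\ref{thm:sensor} provides a stabilizing controller at each of these locations.

By Corollary~\ref{cor:sensor}(ii), no single order works for all of them. For every $n$, there is an interval of sensor locations around $1/2$ on which all controllers of order $n$ fail.

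\section{Conclusions}

We studied the plants that no strictly proper linear time-invariant controller of a given order can stabilize. For a collocated sensor, they are characterized by a constrained Poincar\'e inequality. With constant coefficients, this inequality gives the exact threshold and the best decay rate at every order. For other sensor locations and constant coefficients, the least order is determined only up to absolute factors. Its exact value in that case is not settled here.

\appendices

\section{The small-gain estimate}\label{app:gain}

We bound the limit of the right-hand side of~\eqref{eq:gain} as $\delta\to0$. At $\delta=0$, condition~\eqref{eq:nstar} gives $\Lambda(p_k)\leq\varepsilon_kM^{2M}(2\lambda)^{2m-1}$ for $k\leq m$. Also,
\begin{equation*}
|\Pi_u'(p_k)|=\pi^{2m-2}\frac{(m-k)!\,(m+k)!}{2k^2}\geq\pi^{2m-2}\frac{(m!)^2}{2k^2}.
\end{equation*}
Using $\lambda<\pi^2(m+1)^2$ and $(m+1)^m\leq e^mm!$, we obtain
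\begin{equation*}
\sum_{k\leq m}|y_k|\leq M^{2M}\frac{2m^3(2\lambda/\pi^2)^{2m-1}}{(m!)^4}\leq M^{2M}m(4e^4)^m .
\end{equation*}
For $j>M\geq\sqrt\lambda$, we have $|p_j|\geq8j^2$ and $|r_j|/|p_j|\leq5/2$. Hence
\begin{equation*}
\sum_{j>M}\frac{|r_j|}{|p_j|^{M+1}}\leq\frac52\,8^{-M}\sum_{j>M}j^{-2M}\leq\frac52\,8^{-M}M^{-2M}.
\end{equation*}
Finally, $M\geq\pi m$ and $4e^4/8^\pi<1/3$. The product of the two sums is at most $\frac52m3^{-m}\leq\frac56$.

\section{Proof of the asymptotic formula}\label{app:asym}

Moving a constant from $\rho$ to $\lambda$ changes $\sqrt\lambda$ by $o(1)$, so we may assume $\rho\leq0$. Then $p_k=\lambda-\xi_k^2$, where $\xi_k\geq k\pi$ and $\mu_k\asymp\xi_k^2\asymp k^2$. The numbers $\xi_k$ and $\mu_k$ do not depend on $\lambda$. Implied constants depend on $\rho$ only, and $\lambda$ is large.

\subsection{A sufficient order}

Put $\ell=\sqrt{\lambda+1}$. Let $n$ be the least integer with $2\kappa n\geq\ell+2\log\ell$. We verify Theorem~\ref{thm:poincare}(ii) for $q=(s+1)^n$.

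Let $w\in H_0^1$, with $\|w\|=1$, be such that $q$ divides $\hat w$. The function $F(\xi)=\xi\hat w(\lambda-\xi^2)$ vanishes to order at least $n$ at $\pm\ell$, and $|F(\xi)|\leq Ke^{|\im\xi|}$.

Set $R=\sqrt{\ell^2+4n^2}$. On the plane slit along the real rays $|\xi|\geq R$, let $\omega=\sqrt{R^2-\xi^2}$ be the branch with positive real part. It satisfies $\re\omega\geq|\im\xi|$, and $\omega-2n$ has simple roots at $\pm\ell$ only. Therefore
\begin{equation*}
F(\xi)\,e^{-\omega}\Big(\frac{\omega+2n}{\omega-2n}\Big)^n
\end{equation*}
is holomorphic and bounded on the slit plane. On the slits $\omega$ is imaginary, so its boundary values have modulus at most $K$. By the Phragm\'en--Lindel\"of principle, this bound holds throughout.

For real $|\xi|\leq\ell$, we have $2n\leq\omega\leq R$. Thus
\begin{equation*}
|F(\xi)|\leq Ke^R\Big(\frac{R-2n}{R+2n}\Big)^n=Ke^{2n\eta(\ell/2n)}\leq K\ell^{-2},
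\end{equation*}
where we used $2n\eta(\ell/2n)\leq\ell-2\kappa n$. By (S4),
\begin{equation*}
\Q(w)+1\leq\sum_{\xi_k<\ell}\mu_k(\ell^2-\xi_k^2)\frac{|F(\xi_k)|^2}{\xi_k^2}=\mathcal O(\ell^{-1}).
\end{equation*}
So $\Q(w)<0$, and $\nmin\leq n=\sqrt\lambda/(2\kappa)+\mathcal O(\log\lambda)$.

\subsection{A necessary order}

Put now $\ell=\sqrt{p_1}$. Let $r=2n+3$ be the largest odd integer with $\kappa r\leq\ell-3\log\ell$. With the Bessel functions $I_r$ and $J_r$, define
\begin{equation*}
g(s)=s^{-r/2}I_r(\sqrt s)=2^{-r}\sum_{j\geq0}\frac{(s/4)^j}{j!\,(j+r)!}.
\end{equation*}
For $y>0$, we have $g(-y^2)=y^{-r}J_r(y)$. The bounds $|J_r(y)|\leq\min\{1,(y/2)^r/r!\}$~\cite[Sec.~10.14]{NIST} give
\begin{equation}\label{eq:gneg}
|g(s)|\leq\min\{g(0),|s|^{-r/2}\},\qquad s<0 .
\end{equation}
Debye's formula~\cite[Eq.~10.41.3]{NIST} states that
\begin{equation*}
I_r(ry)\sim\frac{e^{r\eta(y)}}{\sqrt{2\pi r}\,(1+y^2)^{1/4}}\qquad(r\to\infty),
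\end{equation*}
uniformly in $y>0$. Here $\ell/r\to\kappa$ and $r\eta(\ell/r)\geq\ell-\kappa r\geq3\log\ell$. This formula, and the term $j=2$ of the series, give a constant $c>0$ such that
\begin{equation}\label{eq:gpos}
I_r(\ell)^2\geq c\,\ell^5,\qquad g(p_1)\geq c\,\ell^2g(0).
\end{equation}

Let $q$ be any monic Hurwitz polynomial of degree $n$, and put $P=qq^*$. The function $g(\lambda-\xi^2)$ has exponential type one. By~\eqref{eq:gneg} and Remark~\ref{rem:PW}, $qg=\hat w$ for some $w\in H_0^1$. We have
\begin{equation*}
\Q(w)=\sum_kT_k,\qquad T_k=\mu_kp_kP(p_k)g(p_k)^2 .
\end{equation*}
The first term is $T_1=\mu_1P(p_1)\ell^{-4n-4}I_r(\ell)^2>0$, and all terms with $p_k\geq0$ are nonnegative. Since $P$ has positive coefficients,
\begin{equation*}
|P(s)|\leq P(p_1)\max\{1,|s|/\ell^2\}^{2n}.
\end{equation*}

There are $\mathcal O(\ell)$ indices with $-\ell^2<p_k<0$, and each has $\mu_k=\mathcal O(\ell^2)$. By~\eqref{eq:gneg} and~\eqref{eq:gpos}, the moduli of their terms sum to
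\begin{equation*}
\mathcal O(\ell^3)\,\frac{g(0)^2}{g(p_1)^2}\,T_1=\mathcal O(\ell^{-1})\,T_1 .
\end{equation*}
If $p_k\leq-\ell^2$, then $\xi_k\geq\ell$, $|p_k|\geq\xi_k^2/3$ and $|T_k|\leq P(p_1)\ell^{-4n}\mu_kp_k^{-2}$. The moduli of these terms sum to
\begin{equation*}
P(p_1)\ell^{-4n}\mathcal O(\ell^{-1})=\mathcal O(\ell^{-2})\,T_1 .
\end{equation*}
Both estimates are uniform in $q$. So $\Q(w)>0$ for large $\lambda$, and condition (ii) of Theorem~\ref{thm:poincare} fails for every $q$. Hence $\nmin>n=\sqrt\lambda/(2\kappa)-\mathcal O(\log\lambda)$.

\begin{thebibliography}{99}

\bibitem{BLV2023}
M.~Bajodek, H.~Lhachemi, and G.~Valmorbida. Instability conditions for reaction-diffusion-ODE systems. arXiv:2303.04446, 2023.

\bibitem{Balogh2022}
T.~Balogh, I.~Boussaada, T.~Insperger, and S.-I. Niculescu. Conditions for stabilizability of time-delay systems with real-rooted plant. \emph{Int. J. Robust Nonlinear Control}, 32, 2022.

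\bibitem{Blondel2012}
V.~D. Blondel, M.~G\"urb\"uzbalaban, A.~Megretski, and M.~L. Overton. Explicit solutions for root optimization of a polynomial family with one affine constraint. \emph{IEEE Trans. Automat. Control}, 57, 2012.

\bibitem{Bognar1974}
J.~Bogn\'ar. \emph{Indefinite Inner Product Spaces}. Springer, 1974.

\bibitem{Burchard2009}
A.~Burchard and M.~Chugunova. On computing the instability index of a non-selfadjoint differential operator associated with coating and rimming flows. arXiv:0905.1834, 2009.

\bibitem{Curtain1982}
R.~F. Curtain. Finite-dimensional compensator design for parabolic distributed systems with point sensors and boundary input. \emph{IEEE Trans. Automat. Control}, 27, 1982.

\bibitem{Deano2014}
A.~Dea\~no. Large degree asymptotics of orthogonal polynomials with respect to an oscillatory weight on a bounded interval. \emph{J. Approx. Theory}, 186, 2014.

\bibitem{Dolecki1973}
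S.~Dolecki. Observability for the one-dimensional heat equation. \emph{Studia Math.}, 48, 1973.

\bibitem{Freiling2001}
G.~Freiling and V.~Yurko. \emph{Inverse Sturm--Liouville Problems and Their Applications}. Nova Science, 2001.

\bibitem{Grune2022}
L.~Gr\"une and T.~Meurer. Finite-dimensional output stabilization for a class of linear distributed parameter systems: a small-gain approach. \emph{Systems Control Lett.}, 164, 2022.

\bibitem{Katz2020}
R.~Katz and E.~Fridman. Finite-dimensional control of the heat equation: Dirichlet actuation and point measurement. arXiv:2011.07256, 2020.

\bibitem{Lhachemi2022}
H.~Lhachemi and C.~Prieur. Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement. \emph{Automatica}, 135, 2022.

\bibitem{Li2026}
B.~Li, E.~Fridman, and G.~Weiss. Output regulation for linear parabolic systems using finite-dimensional tracking-error-based control. arXiv:2607.23032, 2026.

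\bibitem{Matveev1992}
V.~B. Matveev. Generalized Wronskian formula for solutions of the KdV equations: first applications. \emph{Phys. Lett. A}, 166, 1992.

\bibitem{Mazanti2021}
G.~Mazanti, I.~Boussaada, and S.-I. Niculescu. Multiplicity-induced-dominancy for delay-differential equations of retarded type. \emph{J. Differential Equations}, 286, 2021.

\bibitem{NIST}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{Pazy1983}
A.~Pazy. \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.

\bibitem{Polya1972}
G.~P\'olya and G.~Szeg\H{o}. \emph{Problems and Theorems in Analysis I}. Springer, 1972.

\bibitem{Reduced2026}
Reduced-order control of parabolic systems with unbounded input and output operators. Preprint, arXiv:2612.43405.

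\bibitem{Russakovskii1975}
E.~M. Russakovskii. Operator treatment of boundary problems with spectral parameters entering via polynomials in the boundary conditions. \emph{Funct. Anal. Appl.}, 9, 1975.

\bibitem{Sakawa1983}
Y.~Sakawa. Feedback stabilization of linear diffusion systems. \emph{SIAM J. Control Optim.}, 21, 1983.

\bibitem{Willems1972}
J.~C. Willems. Dissipative dynamical systems, part II: linear systems with quadratic supply rates. \emph{Arch. Rational Mech. Anal.}, 45, 1972.

\bibitem{Youla1974}
D.~C. Youla, J.~J. Bongiorno, and C.~N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. \emph{Automatica}, 10, 1974.

\end{thebibliography}
\end{document}
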